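# Any Optimism Curve Is Possible Near the True Rank of a CP Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian random design, the expected optimism of an under-ranked CP regression is determined by the best rank-$r$ approximation error of the coefficient tensor. We ask how this error can depend on $r$. For matrices, each additional rank gains no more than the one before. We show that for tensors of order three or more, strict monotonicity is the only constraint near the true rank: every strictly decreasing finite sequence ending in zero is exactly the final stretch of the error curve of some real tensor. We then bound the largest gain that can follow a plateau, above and below, by the largest squared ratio of nuclear to Frobenius norm among tensors of comparable rank. By fast matrix multiplication, rank $r+1$ can gain more than $r^{1.26}$ times as much as rank $r$. For third-order tensors it never gains more than $4r^2$ times as much.

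## 1 Introduction

The size of a regression model is usually chosen by inspecting a curve. One plots a measure of fit against model size and stops where further growth no longer pays. Optimism, the expected gap between testing and training error (Efron, 2004; Rosset and Tibshirani, 2020), supplies one such curve. Any rule that examines only part of a curve relies on some knowledge of the shapes that the curve can take.

Shi, Chi and Luo (2026) recently studied optimism for low-rank tensor regression in the "Random-$\mathcal X$" setting. Let $\Delta_r$ be the error of the best CP rank-$r$ approximation to the coefficient tensor, and let $R$ be the true rank. With known components and vanishing ridge penalty, their expected optimism has leading term $2r(\sigma^2+\Delta_r^2)/n$. It is minimized at $R$ when $\Delta_r^2\ge\sigma^2(R-r)/r$ for all $r<R$. Their Remark 3.1 interprets this condition on the grounds that the residual scales with the rank deficit $R-r$.

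This raises the question that we study: **which sequences $\Delta_r$, and hence which optimism curves, actually occur?** For matrices, the gains $\Delta_{r-1}^2-\Delta_r^2$ are the squared singular values. They are nonincreasing, so
$$\Delta_{R-k}^2\ge k\,\Delta_{R-1}^2. \tag{1}$$

Much of the matrix theory is known to fail for tensors. Best approximations need not exist (de Silva and Lim, 2008), and deflation can increase the rank (Stegeman and Comon, 2010). Best approximations are generally not truncations of a single decomposition (Vannieuwenhoven et al., 2014; see Ribot, 2026, for recent work). Selection rules for three-way models already allow for nonconvex fit curves (Timmerman and Kiers, 2000; Ceulemans and Kiers, 2006).

The closest sharp result that we know is due to Eisenmann and Uschmajew (2023), who treat true rank two. For order three, their theorem says that the second gain can approach, but not reach, $5/4$ of the first. The closest construction is that of Schönhage (1981), in which one extra unit of border rank absorbs a matrix of large rank. We know of no earlier result showing that the ratio of consecutive gains is unbounded.

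We prove two main results. First, any strictly decreasing sequence is possible over the last $k$ ranks, for every $k$ (Theorem 3.1). Statements of this type are known for feature subsets (Cover and Van Campenhout, 1977), GMRES (Greenbaum et al., 1996) and generalization curves (Chen et al., 2021). There, the features or the operator are designed to produce the curve. Here the design is isotropic and the model class is fixed, so only the coefficient tensor can be chosen. Second, we show that the largest gain after a plateau is governed by a ratio of two standard tensor norms (Theorem 3.3).

Section 2 fixes the setting. Section 3 contains the results for CP regression, and Section 4 contrasts them with the Tucker case. Section 5 works through an example, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 Notation

All tensors are real. Calligraphic letters denote tensors, $\circ$ is the outer product, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm. The spectral norm $\|\mathcal T\|_{\rm op}$ is the largest inner product of $\mathcal T$ with a rank-one tensor of unit norm. Its dual is the nuclear norm $\|\mathcal T\|_*$, the least sum of norms of rank-one tensors that add up to $\mathcal T$.

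We write $e_i$ for coordinate vectors, $E_{il}=e_ie_l^\top$, and $[X,Y]=XY-YX$. A third-order tensor is identified with its list of frontal slices.

### 2.2 Optimism Theory

Consider $n$ independent observations from
$$y=\langle\mathcal X,\mathcal B\rangle+\epsilon,\qquad \operatorname{vec}(\mathcal X)\sim N(0,I),\qquad \epsilon\sim N(0,\sigma^2),$$
with $\epsilon$ independent of $\mathcal X$. Fix $r$ linearly independent rank-one tensors with span $\mathsf F$, and regress $y$ on their inner products with $\mathcal X$.

The part of $y$ that these features do not explain is independent of them and has variance $v=\sigma^2+\operatorname{dist}(\mathcal B,\mathsf F)^2$. For $n\ge r+2$, the expected training and testing errors are therefore $v(1-r/n)$ and $v(1+r/(n-r-1))$ (Breiman and Freedman, 1983). The expected optimism is
$$\bigl(\sigma^2+\operatorname{dist}(\mathcal B,\mathsf F)^2\bigr)\Bigl(\frac rn+\frac r{n-r-1}\Bigr). \tag{2}$$

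### 2.3 Tensor Regression

Let $\mathsf T_r$ be the closure of the set of tensors of CP rank at most $r$, and define
$$\Delta_r=\Delta_r(\mathcal B)=\operatorname{dist}(\mathcal B,\mathsf T_r),\qquad \Omega(r)=r(\sigma^2+\Delta_r^2).$$
The infimum of (2) over the features is $2\Omega(r)/n+O(n^{-2})$, so we call $\Omega$ the *optimism curve*. This agrees with the unpenalized leading term of Shi, Chi and Luo, who assume that a best approximation exists. Also, $\sigma^2+\Delta_r^2$ is the infimum of the prediction error over all rank-$r$ coefficients.

The function $\Delta_r$ is 1-Lipschitz in $\mathcal B$. It is unchanged when $\mathcal B$ is replaced by $\mathcal B\circ e_1\circ\cdots\circ e_1$, so our third-order examples give examples of every higher order.

If $\mathcal T$ is a nearest point of $\mathsf T_r$ to $\mathcal B$, adding the best rank-one approximation of the residual gives
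$$\Delta_r^2-\Delta_{r+1}^2\ge\|\mathcal B-\mathcal T\|_{\rm op}^2. \tag{3}$$
Thus $\Delta_r$ decreases strictly until it reaches zero.

## 3 CP Regression

We begin with a family of tensors whose residuals can be computed almost exactly. Let $d>k\ge1$, and partition $\{k+1,\dots,d\}$ into groups $G_1,\dots,G_k$, some of which may be empty. Fix $\delta>0$. Put $b_i=e_i$ for $i\le k$, and for $i\in G_h$ put
$$p_i=(1,i,\dots,i^{h-1},0,\dots,0)^\top\in\mathbb R^d,\qquad b_i=p_i+\delta e_i.$$
Given weights $w=(w_i)_{i>k}$ and $\tau>0$, define the $d\times d\times(d+1)$ tensor
$$\mathcal B=\tau\sum_{i=1}^d e_i\circ b_i\circ e_i+\sum_{i>k}w_i\,e_i\circ e_i\circ e_{d+1}. \tag{4}$$
Let $s_j=\sum_{h>j}\sum_{i\in G_h}w_i^2$.

**Lemma 3.1** (Residuals of the Construction).

1. *The tensor (4) has CP rank at most $d+k$, and $\Delta_{d+j}^2\le s_j$ for $0\le j\le k$.*
2. *Fix a compact set of weight vectors and $\varepsilon>0$. There is $\delta>0$ such that, for all sufficiently large $\tau$, every $w$ in the set satisfies*
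$$\Delta_{d+j}^2\ge s_j-3j\max_iw_i^2-\varepsilon,\qquad 0\le j\le k.$$

The first sum in (4) is heavy and uses up $d$ components. Component $i$ can also reproduce the light entry $w_i$, at the price of a large error in the direction $p_i$. With $j$ spare components, all errors lying in one $j$-dimensional subspace can be cancelled together. This recovers the groups $G_1,\dots,G_j$. Part 2 says that no other use of the $d+j$ components does much better.

**Theorem 3.1** (Prescribed Residuals). *Let $a_0>a_1>\dots>a_k=0$ and $g=\min_j(a_{j-1}-a_j)$. For every integer $d\ge8ka_0/g$, there is a tensor in $\mathbb R^{d\times d\times(d+1)}$ of CP rank exactly $R=d+k$ such that*
$$\Delta_{d+j}^2=a_j,\qquad j=0,\dots,k.$$
*The correlation matrix of its $R$ true CP features can be made arbitrarily close to the identity.*

By (3), strict monotonicity is also necessary. Theorem 3.1 therefore describes all possible final stretches of a CP residual curve. In particular, the factor $k$ in (1) cannot be replaced by any constant greater than one.

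If a small error is allowed, the prescribed stretch can occupy a fixed fraction of all ranks.

**Theorem 3.2** (Prescribed Residuals on a Proportional Range). *Let $a_0\ge\dots\ge a_k=0$ with $a_0>0$, and let $0<\eta<1$. For every integer $d\ge6k/\eta$, there is a third-order tensor of CP rank at most $d+k$ such that*
$$a_j-\eta a_0\le\Delta_{d+j}^2\le a_j,\qquad j=0,\dots,k.$$

Above the true rank, the optimism curve rises by $\sigma^2$ at each step. Just below the true rank, any smaller steps are possible, in any order.

**Corollary 3.1** (Prescribed Optimism). *Let $\sigma^2>0$, and let $c_1,\dots,c_k$ be real numbers less than $\sigma^2$. For every sufficiently large $d$, there is a third-order coefficient tensor of CP rank $d+k$ with*
$$\Omega(d+j)-\Omega(d+j-1)=c_j,\qquad j=1,\dots,k.$$

**Remark 3.1.** Suppose that fixed increments $c_j$ occur over the last $k$ ranks for arbitrarily large $d$. Then $\Delta_d^2=O(1/d)$, and
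$$c_j=\sigma^2-d(\Delta_{d+j-1}^2-\Delta_{d+j}^2)+O(1/d).$$
Hence $c_j\le\sigma^2$ is necessary. For matrices, $c_1\le\dots\le c_k$ is also necessary, so the curve must be convex on this range. For tensors it can alternate between rises and arbitrarily deep falls.

We next ask how large a fall can be at a given rank. For $k\ge2$, define
$$\Gamma_k(r)=\sup_{\mathcal B}\frac{\Delta_r^2-\Delta_{r+k}^2}{\Delta_r^2-\Delta_{r+k-1}^2},$$
where the supremum is over third-order tensors of all sizes with $\Delta_r>0$. This measures how much is missed by looking $k-1$ ranks ahead instead of $k$. The corresponding quantity for matrices is $k/(k-1)$. Also define, over third-order tensors,
$$\nu(r)=\sup\bigl\{\|\mathcal T\|_*^2/\|\mathcal T\|^2:\ 0\ne\mathcal T\in\mathsf T_r\bigr\}.$$

**Theorem 3.3** (Largest Gain After a Plateau). *For all $k\ge2$ and $r\ge2$,*
$$\frac{\nu(\lfloor r/2\rfloor)}{4k^8}\le\Gamma_k(r)\le\nu(2r+k).$$

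By duality, $\nu(r)$ is the largest possible value of $(\Delta_0^2-\Delta_r^2)/(\Delta_0^2-\Delta_1^2)$. So the advantage that $r/2$ components can have over one at the start of the curve can, up to a constant, be delivered by a single component after a plateau.

Let $\omega$ denote the exponent of matrix multiplication. It is known that $\omega<2.372$ (Alman et al., 2025), which gives $3/\omega>1.26$.

**Corollary 3.2** (Superlinear Gains). *For fixed $k\ge2$ and $r\to\infty$,*
$$r^{3/\omega-o(1)}\le\Gamma_k(r)\le(2r+k)^2.$$
*In particular, for all large $r$ there is a third-order tensor whose gain at rank $r+1$ exceeds $r^{1.26}$ times its gain at rank $r$. This ratio never exceeds $4r^2$.*

The upper bound shows that an initial range of ranks, growing with the prescribed ratios, cannot be avoided in Theorem 3.1. We conclude this section with an elementary condition that restores (1) up to a constant.

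**Proposition 3.1.** *Let $\mathcal B$ have CP rank $R$. Suppose that, in an $R$-term decomposition, two factor matrices with unit columns have $R$-th singular values $\kappa_1$ and $\kappa_2$. Then*
$$\Delta_{R-k}^2\ge\kappa_1^2\kappa_2^2\,k\,\Delta_{R-1}^2,\qquad1\le k\le R.$$

**Remark 3.2.** The optimism formulas of Shi, Chi and Luo involve the covariance of the CP features. By the last assertion of Theorem 3.1, nearly uncorrelated features cannot replace the condition on the factor matrices.

## 4 Tucker Regression

For Tucker regression, the residual does grow with the rank deficit. Write $\Delta(\mathbf r)$ for the best approximation error at Tucker rank $\mathbf r=(r_1,\dots,r_M)$. The following is a direct consequence of the truncation bound of De Lathauwer et al. (2000).

**Proposition 4.1.** *Let $\mathcal B$ have order $M$ and Tucker rank $\mathbf R$. Let $\mathbf h$ be a vector of nonnegative integers, and let $k\ge1$ be an integer with $k\mathbf h\le\mathbf R$. Then*
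$$\Delta(\mathbf R-k\mathbf h)^2\ge\frac kM\,\Delta(\mathbf R-\mathbf h)^2.$$

Thus a plateau that ends at the true Tucker rank lasts at most about $M$ steps. For CP rank it can last arbitrarily long when $M=3$.

## 5 Numerical Example

The numbers in this section follow from Lemma 3.1, without simulation. Take $d=1000$ and $k=10$. Place all 990 indices in $G_{10}$, and set $w_i=1$ and $\varepsilon=1$. For suitable $\delta$ and $\tau$, the tensor (4) has CP rank 1010, and
$$962\le\Delta_r^2\le990\qquad(1000\le r\le1009).$$

If $\sigma^2=1$, the best prediction error improves by less than 3% from rank 1000 to rank 1009. At rank 1010 it falls by a factor of more than 900.

If $\sigma^2=200{,}000$, the condition $\Delta_r^2\ge\sigma^2(R-r)/r$ holds at $r=1009$ with a margin of more than four. It fails at $r=1000$ by a factor of more than two. The true rank is then a strict local minimum of the optimism curve but not a global one. By (1), these two margins cannot occur together for a matrix.

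## 6 Discussion

Near the true rank, the residual curve of a CP regression is constrained only by monotonicity. The condition under which optimism selects the true rank therefore cannot be checked at the neighboring ranks alone. Likewise, no fixed number of unproductive ranks shows that a forward search is finished.

Our examples separate scales: the prescribed residuals are small relative to $\|\mathcal B\|$, although they can have any size relative to the noise. The parameters $\delta$ and $\tau$ come from compactness and are not explicit. We also do not prove that $\Delta_r$ is attained by a tensor of rank $r$ at the intermediate ranks. The lower bounds hold for the closure $\mathsf T_r$, and the upper bounds in Lemma 3.1 use explicit decompositions, so the conclusions do not depend on attainment.

Two questions remain open here. The first is whether the last of $R$ components can gain a fixed fraction of $\|\mathcal B\|^2$ as $R\to\infty$. The second is the growth rate of $\nu$. By Corollary 3.2, an upper bound on $\Gamma_2$ with exponent below $3/2$ would prove $\omega>2$.

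# Supplementary Material

## A Proofs and Technical Details

### A.1 Auxiliary Lemmas

We write $(\mathcal Y,\mathcal W)$ for the concatenation of two lists of slices. The set $\mathsf T_r$ is invariant under invertible linear maps in each mode.

**Lemma A.1** (Heavy Slices). *Let $\mathcal Y\in\mathsf T_r$, and let $\mathcal H$ be a list of slices of the same size. Put $\mathsf K_r=\{\mathcal W:(\mathcal Y,\mathcal W)\in\mathsf T_r\}$, where $\mathcal W$ has the shape of $\mathcal H$. Then for every $\tau>0$,*
$$\Delta_r\bigl((\tau\mathcal Y,\mathcal H)\bigr)\le\operatorname{dist}(\mathcal H,\mathsf K_r)\le\|\mathcal H\|,$$
*and the left side converges to $\operatorname{dist}(\mathcal H,\mathsf K_r)$ as $\tau\to\infty$.*

*Proof.* The set $\mathsf K_r$ is closed and contains $0$. For $\mathcal W\in\mathsf K_r$ we have $(\tau\mathcal Y,\mathcal W)\in\mathsf T_r$, which gives the inequalities.

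Let $(\mathcal Y_\tau,\mathcal W_\tau)$ be a nearest point of $\mathsf T_r$ to $(\tau\mathcal Y,\mathcal H)$. Both $\|\mathcal Y_\tau-\tau\mathcal Y\|$ and $\|\mathcal W_\tau-\mathcal H\|$ are at most $\|\mathcal H\|$. Thus $\mathcal Y_\tau/\tau\to\mathcal Y$, and $\mathcal W_\tau$ is bounded. Since $(\mathcal Y_\tau/\tau,\mathcal W_\tau)\in\mathsf T_r$, every limit point of $\mathcal W_\tau$ lies in $\mathsf K_r$. ∎

The next lemma rests on the commutator argument of Strassen (1983); see also Landsberg and Manivel (2008) and Koiran (2020). The usual conclusion, $\operatorname{rank}[X,Y]\le2j$, loses a factor of two that we cannot afford. We keep track of the subspaces shared by different commutators.

**Lemma A.2** (Commutators). *Let $0\le j<d$. Suppose that a list of $d\times d$ slices lies in $\mathsf T_{d+j}$ and that its span contains $I$. Then the slices lie in a space $\mathsf S$ of dimension $d+j$ with the following properties.*

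*(a) For each $X\in\mathsf S$ there are $j$-dimensional subspaces $\mathsf U,\mathsf V\subset\mathbb R^d$ such that $\xi^\top[X,Y]\zeta=0$ for all $Y\in\mathsf S$, $\xi\perp\mathsf U$ and $\zeta\perp\mathsf V$.*

*(b) For any $X_1,\dots,X_s\in\mathsf S$, the rows of all the commutators $[X_a,X_b]$ together span at most $js$ dimensions. The same holds for their columns.*

*Proof.* Approximate the tensor by a sequence of sums of $d+j$ rank-one tensors. Since $d+j\le d^2$, a small perturbation makes the $d+j$ rank-one matrices formed by their first two factors linearly independent. Let $\mathsf S_m$ be the span of these matrices for the $m$-th approximation. Along a subsequence, $\mathsf S_m$ converges in the Grassmannian to a space $\mathsf S$, which contains the slices.

Choose $I_m\in\mathsf S_m$ with $I_m\to I$ and with a nonzero coefficient on each of the rank-one matrices. Replace $\mathsf S_m$ by $I_m^{-1}\mathsf S_m$, which has the same limit. After rescaling the factors, we may write
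$$\mathsf S_m=\{AFB^\top:F\text{ diagonal}\},\qquad AB^\top=I,$$
where $A,B\in\mathbb R^{d\times(d+j)}$ depend on $m$.

The matrix $I_{d+j}-B^\top A$ is idempotent of rank $j$. Write it as $GH^\top$, where $G$ and $H$ have $j$ columns. For $X=AFB^\top$, put $U_X=AFG$ and $V_X=BFH$. If $Y=AF'B^\top$, then $XY=AFF'B^\top-U_XV_Y^\top$. Diagonal matrices commute, so
$$[X,Y]=U_YV_X^\top-U_XV_Y^\top\qquad(X,Y\in\mathsf S_m). \tag{5}$$

Every element of $\mathsf S$ is a limit of elements of $\mathsf S_m$. Part (b) follows from (5) and lower semicontinuity of matrix rank.

For (a), take $X_m\in\mathsf S_m$ with $X_m\to X$. Choose $j$-dimensional spaces containing the columns of $U_{X_m}$ and of $V_{X_m}$. Pass to a subsequence along which they converge to $\mathsf U$ and $\mathsf V$. Taking limits in (5) gives the claim for every $Y\in\mathsf S$. ∎

**Lemma A.3** (Rows). *Let $X$ be a square matrix, and let $\mathsf U,\mathsf V$ have dimension at most $j$. Suppose that $\xi^\top[X,E_{ii}]\zeta=0$ for all $i$, $\xi\perp\mathsf U$ and $\zeta\perp\mathsf V$. Then row $i$ of $X$ lies in $\mathsf V+\mathbb Re_i$ for all but at most $j$ indices $i$.*

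*Proof.* At most $j$ coordinate vectors lie in $\mathsf U$. If $e_i\notin\mathsf U$, choose $\xi\perp\mathsf U$ with $\xi_i=1$. The hypothesis gives $(X\zeta)_i=(\xi^\top Xe_i)\zeta_i$ for all $\zeta\perp\mathsf V$. Hence $X^\top e_i-(\xi^\top Xe_i)e_i\in\mathsf V$. ∎

### A.2 Proof of Lemma 3.1

**Upper bound.** We use a cancellation of the kind found in Schönhage (1981). Let $w_i^{(j)}=w_i$ for $i\in G_1\cup\dots\cup G_j$, and let $w_i^{(j)}=0$ for all other $i$. Consider
$$\sum_{i=1}^de_i\circ b_i\circ\Bigl(\tau e_i+\frac{w_i^{(j)}}{\delta}e_{d+1}\Bigr)-\Bigl(\sum_{i>k}\frac{w_i^{(j)}}{\delta}\,e_i\circ p_i\Bigr)\circ e_{d+1}. \tag{6}$$
The matrix in the second term is supported on the first $j$ columns, so (6) has rank at most $d+j$. Since $b_i-p_i=\delta e_i$, (6) equals (4) with $w^{(j)}$ in place of $w$. Its squared distance from $\mathcal B$ is $s_j$, and for $j=k$ it equals $\mathcal B$.

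**Lower bound for fixed $w$.** Let $N$ be the matrix with rows $b_i^\top$. It is lower triangular and invertible. We have $\mathcal B=(\tau\mathcal Y,H)$, where
$$\mathcal Y=(E_{11}N,\dots,E_{dd}N),\qquad H=\sum_{i>k}w_iE_{ii}.$$
By Lemma A.1, $\lim_{\tau\to\infty}\Delta_{d+j}=\|H-X\|$ for some $X\in\mathsf K_{d+j}$.

The list $(E_{11},\dots,E_{dd},XN^{-1})$ lies in $\mathsf T_{d+j}$. Apply Lemmas A.2(a) and A.3 to $XN^{-1}$, and multiply back by $N$. We obtain a $j$-dimensional space $\mathsf V_\delta$ and a set $Z_\delta$ of at most $j$ indices such that row $i$ of $X$ lies in $\mathsf V_\delta+\mathbb Rb_i$ whenever $i\notin Z_\delta$. With $G_{>j}=\bigcup_{h>j}G_h$, this gives
$$\lim_{\tau\to\infty}\Delta_{d+j}^2\ge\sum_{i\in G_{>j}\setminus Z_\delta}w_i^2\operatorname{dist}(e_i,\mathsf V_\delta+\mathbb Rb_i)^2. \tag{7}$$

Every sequence $\delta\to0$ has a subsequence along which $Z_\delta$ is constant and $\mathsf V_\delta$ converges to some $\mathsf V_0$. Any $j+1$ of the vectors $p_i$ with $i\in G_{>j}$ are linearly independent, because their first $j+1$ coordinates form a Vandermonde matrix. Hence at most $j$ of them lie in $\mathsf V_0$. For every other $i\in G_{>j}$,
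$$\mathsf V_\delta+\mathbb Rb_i\ \longrightarrow\ \mathsf V_0+\mathbb Rp_i\ \subset\ \operatorname{span}(e_1,\dots,e_k)\oplus\mathsf V',$$
where $\mathsf V'$ is the projection of $\mathsf V_0$ onto the last $d-k$ coordinates.

Let $\Pi$ be the orthogonal projection onto $\mathsf V'$. For these $i$, the limiting squared distance in (7) is at least $1-\|\Pi e_i\|^2$, and $\sum_i\|\Pi e_i\|^2\le j$.

There are thus three losses from $s_j$: the indices in $Z_\delta$, the indices with $p_i\in\mathsf V_0$, and the projection $\Pi$. Each costs at most $j\max_iw_i^2$. Therefore
$$\liminf_{\delta\to0}\ \lim_{\tau\to\infty}\Delta_{d+j}^2\ge s_j-3j\max_iw_i^2. \tag{8}$$

**Uniformity in $w$.** For all $\delta$ and $\tau$, the function $w\mapsto\Delta_{d+j}$ is 1-Lipschitz and bounded by $\|w\|$. The right side of (8) is continuous in $w$. It therefore suffices to prove the bound, with error $\varepsilon/2$, on a sufficiently fine finite net of the compact set. By (8), one small $\delta$ and then all large $\tau$ work for every net point and every $j$. ∎

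### A.3 Proof of Theorem 3.1

Put $g_j=a_{j-1}-a_j$. Since $d\ge8ka_0/g\ge6ka_0/g+2k$, we can choose the groups so that $|G_j|\ge6kg_j/g$.

Let $x=(x_0,\dots,x_{k-1})$ range over the box $\prod_{j<k}[a_j,a_j+g]$, and put $x_k=0$. Then $0\le x_{j-1}-x_j\le2g_j$. Define
$$w_i=\sqrt{(x_{j-1}-x_j)/|G_j|}\qquad(i\in G_j).$$
These weights satisfy $s_j=x_j$ and $\max_iw_i^2\le g/(3k)$.

Apply Lemma 3.1 with $\varepsilon=g/k$, and call the resulting tensor $\mathcal B(x)$. For one choice of $\delta$ and any sufficiently large $\tau$, we have throughout the box
$$x_j-g\le\Delta_{d+j}(\mathcal B(x))^2\le x_j,\qquad0\le j<k.$$
Hence the continuous map
$$x\mapsto\bigl(a_j+x_j-\Delta_{d+j}(\mathcal B(x))^2\bigr)_{j<k}$$
sends the box into itself. By Brouwer's theorem it has a fixed point, at which $\Delta_{d+j}^2=a_j$ for all $j<k$. The CP rank is at most $d+k$ by Lemma 3.1. It is at least $d+k$ because $a_{k-1}>0$.

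For the last assertion, take (6) with $j=k$ and expand the matrix in its second term by a singular value decomposition. The first $d$ components are mutually orthogonal, and so are the last $k$. The cosine between components of different kinds is at most $\max_i|w_i|/(\delta\tau)$ in absolute value. Under the isotropic design these cosines are the feature correlations, and $\tau$ can be taken arbitrarily large. ∎

### A.4 Proof of Theorem 3.2

Put $g_j=a_{j-1}-a_j$. Since $d\ge4k/\eta+2k$, we can choose nonempty groups with $|G_j|\ge4kg_j/(\eta a_0)$. Set $w_i^2=g_j/|G_j|$ for $i\in G_j$. Then $s_j=a_j$ and $3j\max_iw_i^2\le3\eta a_0/4$. Apply Lemma 3.1 with $\varepsilon=\eta a_0/4$. ∎

### A.5 Proof of Corollary 3.1

Put $a_j=(d+j)^{-1}\sum_{i>j}(\sigma^2-c_i)$. Then $a_{j-1}-a_j\ge(\sigma^2-c_j)/(d+k)$, so $a_0/g$ stays bounded as $d\to\infty$. Theorem 3.1 therefore applies for all large $d$. It gives
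$$\Omega(d+j)=(d+j)\sigma^2+\sum_{i>j}(\sigma^2-c_i),$$
which has the required increments. ∎

### A.6 Proof of Theorem 3.3

**Upper bound.** This is the standard estimate from greedy approximation (DeVore and Temlyakov, 1996). Let $\mathcal T$ and $\mathcal T'$ be nearest points to $\mathcal B$ in $\mathsf T_r$ and $\mathsf T_{r+k}$. Put $\mathcal E=\mathcal B-\mathcal T$ and $\mathcal D=\mathcal T'-\mathcal T\in\mathsf T_{2r+k}$. Then
$$\Delta_r^2-\Delta_{r+k}^2=2\langle\mathcal E,\mathcal D\rangle-\|\mathcal D\|^2\le2\sqrt{\nu(2r+k)}\,\|\mathcal E\|_{\rm op}\|\mathcal D\|-\|\mathcal D\|^2\le\nu(2r+k)\|\mathcal E\|_{\rm op}^2.$$
By (3), $\|\mathcal E\|_{\rm op}^2\le\Delta_r^2-\Delta_{r+k-1}^2$. This proves the upper bound.

**Two lemmas for the lower bound.** Put $d=r$, $\rho=\lfloor d/2\rfloor$, $J_1=\{1,\dots,\rho\}$ and $J_2=\{\rho+1,\dots,2\rho\}$. We call the $J_1\times J_2$ submatrix of a $d\times d$ matrix its *corner*.

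Let $D=\operatorname{diag}(t_1,\dots,t_d)$ have distinct entries. The Cauchy matrix $C=(1/(t_i-t_l))_{i\in J_1,\,l\in J_2}$ is invertible. The heavy slices will be $I,D,\dots,D^k$, which have rank $d$ as a tensor. Related Vandermonde tensors show that Kruskal's uniqueness condition is sharp (Derksen, 2013).

The first lemma shows that $k$ spare components allow a large family of further slices.

**Lemma A.4.** *Suppose that each $X_s$ vanishes outside its corner, and that this corner is $\operatorname{diag}(x_s)C$ for some $x_s\in\mathbb R^\rho$. Then $(I,D,\dots,D^k,X_1,X_2,\dots)\in\mathsf T_{d+k}$.*

*Proof.* Choose $k$ further distinct nodes $z_1,\dots,z_k$, and let $\pi(t)=\prod_h(t-z_h)$. For a function $f$ on the $d+k$ nodes and $\theta>0$, define
$$\Phi(f)=\operatorname{diag}\bigl(f(t_1),\dots,f(t_d)\bigr)+\theta\sum_{i\in J_1,\,l\in J_2}f[t_i,z_1,\dots,z_k,t_l]\,E_{il}.$$
The divided difference in this formula equals
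$$\frac{f(t_i)}{\pi(t_i)(t_i-t_l)}+\frac{f(t_l)}{\pi(t_l)(t_l-t_i)}+\sum_{h=1}^k\frac{f(z_h)}{\pi'(z_h)(z_h-t_i)(z_h-t_l)}.$$

If $f$ is the indicator of some $t_i$, then $\Phi(f)$ is supported on one row or one column. If $f$ is the indicator of some $z_h$, then $\Phi(f)$ is an outer product. So the image of $\Phi$ is spanned by $d+k$ rank-one matrices, and any list of slices from it has rank at most $d+k$.

A divided difference on $k+2$ nodes annihilates polynomials of degree at most $k$. Hence the image contains $I,D,\dots,D^k$. Finally, take $f(t_i)=(x_s)_i\pi(t_i)/\theta$ for $i\in J_1$, and $f=0$ at all other nodes. Then $\Phi(f)\to X_s$ as $\theta\to\infty$. ∎

The second lemma shows that $k-1$ spare components allow very little, however large $d$ is.

**Lemma A.5.** *Let $d\ge k\ge2$, and suppose that $(I,D,\dots,D^k,X_1,X_2,\dots)\in\mathsf T_{d+k-1}$. Then the corners of the $X_s$ span a space of dimension at most $2k^4$, and every matrix in this space has rank at most $2k^4$.*

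*Proof.* Put $j=k-1$, and take $\mathsf S$ from Lemma A.2. Let $\mathsf L=\{[X,D]:X\in\mathsf S\}$ and $\ell=\dim\mathsf L$.

*Step 1: for each fixed $\xi$, the space $\{L^\top\xi:L\in\mathsf L\}$ has dimension at most $k^3+k-2$.*

We have
$$[X,D^a]_{il}=[X,D]_{il}\sum_{b=0}^{a-1}t_i^{\,b}\,t_l^{\,a-1-b}.$$
For fixed $i$, the sum is a monic polynomial of degree $a-1$ in $t_l$. Hence, for every $v$ in the row space of $[X,D]$, the span of the rows of $[X,D],\dots,[X,D^k]$ contains $v,Dv,\dots,D^{k-1}v$.

Suppose that the dimension bound fails. We choose $k^2$ vectors $v_a=[Y_a,D]^\top\xi$, with $Y_a\in\mathsf S$, such that the $k^3$ vectors $D^bv_a$ with $0\le b<k$ are linearly independent.

Choose them one at a time. Let $\mathsf W$ be the span of the vectors $D^bv_a$ obtained so far, so that $\dim\mathsf W\le k^3-k$. The next vector $v$ must satisfy $q(D)v\notin\mathsf W$ for every nonzero polynomial $q$ of degree less than $k$.

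For each such $q$, the kernel of $q(D)$ has dimension at most $k-1$. The vectors excluded by $q$ therefore form a subspace of dimension at most $k^3-1$. Up to scaling, $q$ ranges over a set of dimension $k-1$. All excluded vectors thus form a semialgebraic set of dimension at most $k^3+k-2$, and a choice is available.

Now apply Lemma A.2(b) to the $k^2+k$ matrices $Y_1,\dots,Y_{k^2},D,\dots,D^k$. It gives
$$k^3\le(k-1)(k^2+k)=k^3-k,$$
a contradiction. The same argument with columns bounds the dimension of $\{L\zeta:L\in\mathsf L\}$ for each fixed $\zeta$.

*Step 2: $\ell+j\le2k^4$.*

Apply Lemma A.2(a) with $X=D$. If $L\in\mathsf L$ satisfies $L^\top\xi=0$ on a basis of $\mathsf U$ and $L\zeta=0$ on a basis of $\mathsf V$, then $L=0$. By Step 1, $\ell\le2(k-1)(k^3+k-2)$, and the claim follows.

The off-diagonal entries of $X$ are linear functions of $[X,D]$. Hence the corners of the elements of $\mathsf S$ span at most $\ell$ dimensions.

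*Step 3: every corner has rank at most $\ell+j$.*

The diagonal matrices in $\mathsf S$ form the kernel of $X\mapsto[X,D]$, which has dimension $d+j-\ell$. So there is a set $G$ of $d+j-\ell$ indices on which their diagonals can be prescribed freely.

Fix $X\in\mathsf S$, and apply Lemma A.2(a) to $X$. Take $\xi$ and $\zeta$ supported on $G$, and take a diagonal $Y\in\mathsf S$ that agrees with $E_{ii}$ on $G$. This shows that the submatrix $X_{GG}$ satisfies the hypothesis of Lemma A.3, with the two subspaces projected onto $\mathbb R^G$.

The sets $J_1$ and $J_2$ are disjoint. Hence all but $j$ rows of the submatrix indexed by $(J_1\cap G)\times(J_2\cap G)$ lie in a space of dimension at most $j$, and this submatrix has rank at most $2j$. Each of the $\ell-j$ indices outside $G$ adds at most one row or one column to the corner. The corner therefore has rank at most $\ell+j$. ∎

**Lower bound.** Put $K=4k^8$. Since $\Gamma_k(r)\ge1$, we may assume $\nu(\rho)>K$.

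A tensor of rank at most $\rho$ can be placed in $\mathbb R^{\rho\times\rho\times\rho}$ by isometries in each mode. Splitting it into its $\rho^2$ fibers and applying Cauchy–Schwarz shows that
$$\nu(\rho)\le\rho^2. \tag{9}$$
In particular, $d>k$.

Choose $\mathcal T=\sum_{i\le\rho}\alpha_i\circ\beta_i\circ\gamma_i\in\mathbb R^{\rho\times\rho\times\rho}$ so that $\nu'=\|\mathcal T\|_*^2/\|\mathcal T\|^2$ exceeds $K$ and is as close to $\nu(\rho)$ as we wish. After a small perturbation, $(\alpha_i)$ and $(\beta_i)$ are bases. Scale $\mathcal T$ so that $\|\mathcal T\|^2=\|\mathcal T\|_*=\nu'$. By duality there is $\mathcal E$ with $\|\mathcal E\|_{\rm op}=1$ and $\langle\mathcal E,\mathcal T\rangle=\nu'$. Then
$$\|\mathcal E-\mathcal T\|^2=\|\mathcal E\|^2-\nu'.$$

Define invertible $\rho\times\rho$ matrices by $P_0e_i=\alpha_i$ and $Q_0C^\top e_i=\beta_i$, so that
$$P_0\operatorname{diag}(x)CQ_0^\top=\sum_ix_i\alpha_i\beta_i^\top.$$
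Let $P$ act as $P_0$ on the coordinates $J_1$, and let $Q$ act as $Q_0$ on the coordinates $J_2$. Let both act as the identity elsewhere.

Put $\mathcal Y=(PD^aQ^\top)_{a=0}^k$. Let $\mathcal H$ consist of the slices of $\mathcal E$ placed in the corner, with zeros elsewhere. We apply Lemma A.1 to $\mathcal B=(\tau\mathcal Y,\mathcal H)$ at three ranks.

At rank $r$, we have $\mathcal Y\in\mathsf T_r$, so
$$\Delta_r^2\le\|\mathcal E\|^2.$$

At rank $r+k$, Lemma A.4 shows that $\mathcal T$, placed in the corner, belongs to $\mathsf K_{r+k}$. Hence
$$\Delta_{r+k}^2\le\|\mathcal E\|^2-\nu'.$$

At rank $r+k-1$, let $\mathcal W$ be the tensor of corners of an element of $\mathsf K_{r+k-1}$. The corner of $PXQ^\top$ is the corner of $X$ multiplied by $P_0$ and $Q_0^\top$, so Lemma A.5 applies. After an orthogonal change in the third mode, $\mathcal W$ has at most $2k^4$ nonzero slices, each of rank at most $2k^4$. It is therefore a sum of at most $K$ mutually orthogonal rank-one tensors, and $\|\mathcal W\|_*\le\sqrt K\|\mathcal W\|$. Consequently,
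$$\|\mathcal E-\mathcal W\|^2\ge\|\mathcal E\|^2-2\sqrt K\|\mathcal W\|+\|\mathcal W\|^2\ge\|\mathcal E\|^2-K.$$
Lemma A.1 now gives $\Delta_{r+k-1}^2\ge\|\mathcal E\|^2-K-o(1)$ as $\tau\to\infty$. This is positive for large $\tau$, because $\|\mathcal E\|^2\ge\nu'>K$.

Combining the three estimates,
$$\Gamma_k(r)\ge1+\frac{\Delta_{r+k-1}^2-\Delta_{r+k}^2}{\Delta_r^2-\Delta_{r+k-1}^2}\ge1+\frac{\nu'-K-o(1)}{K+o(1)}.$$
Let $\tau\to\infty$, and then let $\nu'\to\nu(\rho)$. ∎

### A.7 Proof of Corollary 3.2

The upper bound follows from Theorem 3.3 and (9).

The tensor of $m\times m$ matrix multiplication has squared Frobenius norm $m^3$. Its spectral norm is at most one, since $|\operatorname{tr}(XYZ)|\le\|X\|\|Y\|\|Z\|$. Its nuclear norm is therefore at least $m^3$; equality was noted by Derksen (2016). Its rank is at most $m^{\omega+o(1)}$. Since $\nu$ is nondecreasing, $\nu(r)\ge r^{3/\omega-o(1)}$, and Theorem 3.3 gives the lower bound.

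The supremum of the gain at rank $r+1$ divided by the gain at rank $r$ is $\Gamma_2(r-1)-1$. This gives the last two assertions, since the proof of the upper bound in Theorem 3.3 applies at every rank. ∎

### A.8 Proofs of Propositions 3.1 and 4.1

For Proposition 3.1, order the modes so that the two given factor matrices come first. Let $\lambda$ be the smallest norm of a component. Deleting that component gives $\Delta_{R-1}\le\lambda$.

The first unfolding of $\mathcal B$ is $B_1\Lambda W^\top$. Here $B_1$ is the first factor matrix, $\Lambda$ is the diagonal matrix of component norms, and $W^\top W$ is the entrywise product of the Gram matrices of the other factors. These Gram matrices have unit diagonal, so the Schur product theorem gives $W^\top W\succeq\kappa_2^2I$. The unfolding thus has $R$ singular values of size at least $\kappa_1\kappa_2\lambda$. The Eckart–Young theorem gives $\Delta_{R-k}^2\ge k\kappa_1^2\kappa_2^2\lambda^2$.

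For Proposition 4.1, let $u_m(h)$ be the sum of the $h$ smallest nonzero squared singular values of the $m$-th unfolding. The Eckart–Young theorem and the truncation bound of De Lathauwer et al. (2000) give
$$\max_mu_m(h_m)\le\Delta(\mathbf R-\mathbf h)^2\le\sum_mu_m(h_m).$$
Since $u_m(kh)\ge k\,u_m(h)$, we obtain
$$\Delta(\mathbf R-k\mathbf h)^2\ge k\max_mu_m(h_m)\ge\frac kM\,\Delta(\mathbf R-\mathbf h)^2.\qquad∎$$
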